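\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{idea}[theorem]{Idea}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Transport of fluctuations under the heat flow]{Transport of fluctuations under the heat flow for elliptic Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We apply the heat flow to the characteristic polynomial of a complex elliptic Gaussian matrix, the Ginibre and GUE cases included, for any time at which the roots fill out a nondegenerate ellipse. To leading order, the roots then imitate the eigenvalues of a second elliptic matrix. We show that their fluctuations remember the first one. Specifically, the fluctuations of the log potential are carried unchanged along the characteristic curves of the flow. This holds for the random variables themselves and not only in law, both globally and, inside the ellipse, at all scales down to $N^{-1/2+\varepsilon}$.

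We deduce central limit theorems for the roots. Inside the ellipse, the limiting variance is that of the Ginibre ensemble, with the directions in Fourier space weighted by a Poisson kernel. If the initial matrix is GUE, the kernel becomes a point mass and the fluctuations are constant along parallel chords, which gives a precise meaning to the bands seen in a simulation of Hall and Ho. The proof also gives a local law with logarithmic error.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Heat flow on characteristic polynomials}

Fix a complex number $\rho$ with $|\rho|\leq1$, and let $Z_\rho^N$ be the $N\times N$ centered Gaussian matrix with
\[
\E\{Z_{ij}\overline{Z_{kl}}\}=\frac{1}{N}\delta_{ik}\delta_{jl},\qquad
\E\{Z_{ij}Z_{kl}\}=\frac{\rho}{N}\delta_{il}\delta_{jk}.
\]
This \textbf{elliptic matrix} is Ginibre for $\rho=0$ and GUE for $\rho=1$. Let $p$ be its characteristic polynomial and $\lambda_1,\ldots,\lambda_N$ its eigenvalues. Given a second parameter $\sigma$, we put
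\begin{equation}\label{qDef}
q(z)=\exp\left(\frac{\rho-\sigma}{2N}\frac{d^2}{dz^2}\right)p(z),
\end{equation}
where the exponential series terminates, and we write $z_1,\ldots,z_N$ for the roots of $q$. In the notation of Hall and Ho \cite{HH}, this is the case $X_0^N=0$, $s=1$, $\tau_0=1-\rho$, and $\tau=1-\sigma$.

The uniform probability measure $\mu_0$ on the unit disk has Cauchy transform $m(w)=\bar w$ for $|w|\leq1$ and $m(w)=1/w$ for $|w|\geq1$. For $|\sigma|\leq 1$, the \textbf{transport map}
\[
T_\sigma(w)=w+\sigma m(w)
\]
pushes $\mu_0$ forward to the limiting eigenvalue distribution $\mu_\sigma$ of $Z_\sigma^N$. If $|\sigma|<1$, then $T_\sigma$ is a bi-Lipschitz homeomorphism of $\C$ and $\mu_\sigma$ is uniform on a filled ellipse $\mathcal E_\sigma$. If $|\sigma|=1$, then $T_\sigma$ collapses the disk to a segment and $\mu_\sigma$ is semicircular. In both cases, the log potential $U_\sigma(z)=\int\log|z-u|\,d\mu_\sigma(u)$ is given by the standard formula
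\begin{equation}\label{Uformula}
2U_\sigma(T_\sigma(w))+1=2\log R(w)+\frac{|w|^2}{R(w)^2}+\re(\sigma m(w)^2),
\end{equation}
where $R(w)=\max(1,|w|)$.

The heat flow conjecture \cite[Conjecture 2.3]{HH} predicts that the $z_j$'s have limiting distribution $\mu_\sigma$, whatever the value of $\rho$. The deformation theorem \cite[Theorem 2.7]{HH} shows that $\E|q(z)|^2$ is independent of $\rho$ even for finite $N$. Both observables therefore forget the initial matrix. Yet in the simulation of Hall and Ho for $\rho=1$ and $\sigma=0$ \cite[Figure 5]{HH}, the roots fill the disk in vertical bands, which Ginibre eigenvalues do not do. This raises the question we answer here: \emph{what do the roots remember about the matrix they came from?}

\subsection{Earlier work and motivation}

Much is now known about limiting root distributions. Assiotis \cite{Assiotis} proves that the $z_j$'s have limiting distribution $\mu_\sigma$ when $|\rho|$ and $|\sigma|$ are both less than 1, and also when $|\sigma|=1$. Vu \cite{Vu} and Hall and Vu \cite{HV} treat deterministic polynomials, the latter paper proving \cite[Conjecture 1.4]{HH} for all compactly supported initial measures with Lipschitz Cauchy transform. (See \cite[Section 1.4]{HV} for a related preprint of Chandler.) Polynomials with independent coefficients are treated by Hall, Ho, Jalowy, and Kabluchko \cite{HHJK}, polynomials with independent roots by Jalowy \cite{Jalowy}, and polynomial powers by H\"ofert, Jalowy, and Kabluchko \cite{HJK}. The results of \cite{Assiotis,Vu,HV} determine $\log|q|$ up to an error $o(N)$. The effects we are looking for are of order 1.

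For the eigenvalues themselves, the order-1 fluctuations are well understood, by work of Johansson \cite{Johansson}, Rider and Vir\'ag \cite{RV}, and Ameur, Hedenmalm, and Makarov \cite{AHM2}. The result closest in spirit to ours is that of Jalowy and Marynych \cite{JM}, who transfer fluctuations of the log potential to the \emph{coefficients} of a polynomial with nonpositive roots. There, the potential is evaluated away from the roots and the sums involved have positive terms. We must work among the roots, with oscillatory integrals. We are not aware of an earlier central limit theorem for the complex roots of (\ref{qDef}).

A formal calculation suggests the answer. The function $S=2U_\sigma$ satisfies the Hamilton--Jacobi equation of \cite{HH}, which in our variables reads $\partial_\sigma S=-\frac12(\partial_zS)^2$. A small real perturbation $h$ of $S$ should then satisfy $\partial_\sigma h+(\partial_zS)\,\partial_zh=0$, which says that $h$ is constant along each characteristic curve $\sigma\mapsto T_\sigma(w)$. For $|\sigma|<1$, define
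\[
\Phi=T_\rho\circ T_\sigma^{-1},
\]
so that $\Phi(z)$ is the starting point of the characteristic curve that arrives at $z$.

\begin{idea}\label{main.idea}
After averaging against a test function, the fluctuation of $\log|q(z)|$ is equal to the fluctuation of $\log|p(\Phi(z))|$.
\end{idea}

The calculation does not prove this, because the term it omits from the exact equation for $\frac1N\log|q|^2$ has the same formal order, $1/N$, as the perturbation. Our proof does not use the PDE.

\subsection{The main results}

Throughout this subsection, $\rho$ and $\sigma$ are fixed, with
\[
|\rho|\leq1,\qquad|\sigma|<1.
\]
Test functions are real, $dA$ is Lebesgue measure on the plane, and $X^\circ=X-\E X$. All estimates are for sufficiently large $N$.

\begin{theorem}[Transport of fluctuations]\label{transport.thm}
Fix $M>0$ and $0<\varepsilon\leq1/2$. Let $B\subset\{|z|\leq M\}$ be a disk of radius $r\geq N^{-1/2+\varepsilon}$. If $|\rho|=1$, assume also that either $B\subset\mathcal E_\sigma$ or $r\geq1$. Then every bounded measurable function $\varphi$ satisfies
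\[
\Var\left(\int_B\varphi(z)\log\left|\frac{q(z)}{p(\Phi(z))}\right|dA(z)\right)\leq Cr^4\|\varphi\|_\infty^2\,N^{-\varepsilon/2}\log^6N,
\]
where $C$ depends only on $\rho$, $\sigma$, $M$, and $\varepsilon$.
\end{theorem}

If $f\in C_c^2(B)$ and $\varphi=\Delta f/(2\pi)$, the integral in the theorem equals
\begin{equation}\label{fSharp}
\sum_jf(z_j)-\sum_jf^\sharp(\lambda_j),\qquad
f^\sharp(\lambda):=\frac1{2\pi}\int\Delta f(z)\log|\Phi(z)-\lambda|\,dA(z).
\end{equation}
Thus, the theorem says that a centered linear statistic of the roots is, up to $o(1)$, an explicit centered linear statistic of the initial eigenvalues.

To describe the limit laws, put $G(w,w')=\log|(1-w\overline{w'})/(w-w')|$ if $|w|$ and $|w'|$ both exceed 1, and $G(w,w')=0$ otherwise. Then define
\begin{equation}\label{Cdef}
\mathcal C_\rho(w,w')=-\frac12\log\frac{|T_\rho(w)-T_\rho(w')|}{R(w)R(w')}-\frac12G(w,w').
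\end{equation}
We also write $\hat f(k)=\int f(z)e^{-i\re(\bar kz)}dA(z)$ for $k\in\C$, and
\[
\beta=\frac{\rho-\sigma}{1-\rho\bar\sigma}.
\]
Note that $|\beta|\leq1$, with equality exactly when $|\rho|=1$.

\begin{theorem}[Central limit theorem]\label{clt.thm}
The following results hold.
\begin{enumerate}
\item For $f\in C_c^2(\C)$, the variable $(\sum_jf(z_j))^\circ$ converges in law to a centered Gaussian with variance
\[
\frac1{4\pi^2}\iint\Delta f(z)\,\Delta f(z')\,\mathcal C_\rho(T_\sigma^{-1}(z),T_\sigma^{-1}(z'))\,dA(z)\,dA(z').
\]
\item Let $f\in C_c^\infty(\C)$, let $z_*$ be an interior point of $\mathcal E_\sigma$, and let $0\leq a<1/2$. If $a=0$, assume $f(\cdot-z_*)$ is supported in $\mathcal E_\sigma$. Then $(\sum_jf(N^a(z_j-z_*)))^\circ$ converges in law to a centered Gaussian with variance $V_\beta(f)$, where
\begin{align}
V_\beta(f)&=\frac1{16\pi^3}\int_\C|k|^2|\hat f(k)|^2\,\frac{1-|\beta|^2}{|k/\bar k-\beta|^2}\,dA(k),&&|\beta|<1,\label{Vinside}\\
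V_\beta(f)&=\frac1{16\pi^2}\int_\R|t|^3|\hat f(te^{i\theta})|^2\,dt,&&\beta=e^{2i\theta}.\label{Vboundary}
\end{align}
\end{enumerate}
\end{theorem}

The eigenvalues of $Z_\sigma^N$ correspond to $\beta=0$, for which (\ref{Vinside}) is the familiar variance $\frac1{4\pi}\int|\nabla f|^2dA$. In general, the directions are weighted by the Poisson kernel at $\beta$. Since this kernel has mean 1, radial test functions have the same limiting variance for every $\beta$. Other test functions determine $\beta$, and therefore $\rho$.

\begin{corollary}\label{singular.cor}
Fix $\sigma$ with $|\sigma|<1$, and take two different values of $\rho$ in the closed unit disk. The total variation distance between the two resulting laws of $q$ tends to 1 as $N\to\infty$.
\end{corollary}

The first step toward these results is a local law.

\begin{theorem}[Local law]\label{local.thm}
For each $M>0$, there is a constant $C$ such that
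\begin{equation}\label{expMoment}
\E\exp\left(\tfrac14\big|\log|q(z)|-NU_\sigma(z)\big|\right)\leq N^C,\qquad|z|\leq M.
\end{equation}
Furthermore, for every $f\in C_c^2(\{|z|<M\})$ and $t\geq0$,
\begin{equation}\label{localLaw}
\PP\Big(\Big|\sum_jf(z_j)-N\int f\,d\mu_\sigma\Big|>\|\Delta f\|_{L^1}(C\log N+t)\Big)\leq e^{-t}.
\end{equation}
\end{theorem}

Since $\|\Delta f\|_{L^1}$ is invariant under dilations, (\ref{localLaw}) is informative on any disk expected to hold many more than $\log N$ roots. As a by-product, it gives almost sure convergence of the empirical root measure to $\mu_\sigma$, including the GUE case of \cite[Example 2.6]{HH}.

\begin{remark}
We do not treat an additive source $X_0^N$, the degenerate targets $|\sigma|=1$, or the multiplicative flow of \cite{HH}. Our statistics are centered at their means, which Theorem \ref{local.thm} determines only up to $O(\log N)$.
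\end{remark}

\subsection{Examples}

\begin{example}[Semicircular to circular: the bands]
Take $\rho=1$ and $\sigma=0$, so that $\Phi(x+iy)=2x$ on the unit disk. For $f\in C_c^\infty$ supported in the disk, $f^\sharp$ depends only on the vertical integrals $\int f(x+iy)\,dy$. If these vanish, then $f^\sharp=0$ and $\Var\sum_jf(z_j)\to0$.

Now let $f$ be a nonnegative smooth bump, let $0<a<1/2$, and let $z_*$ and $z_*'$ be points of the open disk with the same real part. By Theorem \ref{clt.thm}, each of the smoothed counts
\[
\sum_jf(N^a(z_j-z_*)),\qquad\sum_jf(N^a(z_j-z_*'))
\]
has nondegenerate Gaussian fluctuations. By Theorem \ref{transport.thm}, the variance of their difference tends to zero. A random excess of roots in one small disk is therefore repeated at every height of the same vertical chord.
\end{example}

\begin{example}[Circular to elliptic]
Take $\rho=0$ and $\sigma=t\in(-1,1)$, so that $\beta=-t$. The Poisson kernel in (\ref{Vinside}) equals $(1-t)/(1+t)$ for horizontal $k$ and $(1+t)/(1-t)$ for vertical $k$.

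One might try to predict the variance by moving each eigenvalue along its straight line, to $\lambda_j+t\bar\lambda_j$, as in \cite[Example 2.5]{HH}. For $f$ supported in the ellipse, this gives $\frac1{4\pi}\int|\nabla(f\circ T_t)|^2dA$, which is (\ref{Vinside}) with the Poisson kernel replaced by its \emph{reciprocal}. At this order, it is the potential that is transported, and not the points.
\end{example}

\subsection{Outline of the proof}

The proof of Theorem \ref{transport.thm} has three parts.
\begin{itemize}
\item \textbf{Anticoncentration} (Section \ref{local.sec}). Lagrange interpolation at the eigenvalues shows that a linear functional of $p$ is unlikely to be smaller than its natural size by more than a power of $N$.
\item \textbf{Localization} (Section \ref{localize.sec}). The eigenvalues far from $\Phi(z)$ act on $q$ near $z$ by a differential operator close to a multiple of the identity. We deduce that, for most $z$, the ratio $q(z)/p(\Phi(z))$ is nearly a function of the eigenvalues near $\Phi(z)$.
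\item \textbf{Decoupling} (Section \ref{decouple.sec}). By negative association, these local functions are nearly uncorrelated.
\end{itemize}
Section \ref{clt.sec} combines Theorem \ref{transport.thm} with known central limit theorems for the eigenvalues.

\section{The local law}\label{local.sec}

Multiplying the matrix by $e^{i\theta}$ rotates the whole picture and multiplies $\rho$, $\sigma$, and $\beta$ by $e^{2i\theta}$. We therefore assume from now on that $0\leq\rho\leq1$. The constants $C,c>0$ may change from line to line and may depend on $\rho$, $\sigma$, $M$, and $\varepsilon$.

\subsection{Hermite polynomials}

Let $\nu$ be the law of a centered Gaussian $\lambda$ with $\E|\lambda|^2=1/N$ and $\E\lambda^2=\rho/N$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. If $\rho<1$, the density of $\nu$ at $u=w+\rho\bar w$ is a constant times $Ne^{-N(|w|^2+\rho\re w^2)}$. If $\rho=1$, then $\nu$ lives on $\R$, with density $\sqrt{N/2\pi}\,e^{-Nu^2/2}$. This is the same exponential, with $w=u/2$.

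Define $H_k^\sigma(u)=\exp(-\frac{\sigma}{2N}\frac{d^2}{du^2})u^k$ and $h_k=k!/N^k$, so that
\begin{equation}\label{genFn}
\sum_{k\geq0}H_k^\sigma(u)\frac{(N\zeta)^k}{k!}=e^{N(u\zeta-\sigma\zeta^2/2)},\qquad
H_{k+1}^\sigma=uH_k^\sigma-\frac{\sigma k}{N}H_{k-1}^\sigma.
\end{equation}
The polynomials $H_k^\rho$ are orthogonal in $L^2(\nu)$ with $\|H_k^\rho\|^2=h_k$, and the heat operator in (\ref{qDef}) maps $H_k^\rho$ to $H_k^\sigma$. (This is the unitarity exploited in \cite{Assiotis}.) Consider the functional
\begin{equation}\label{Lz}
L_z(P)=\exp\left(\frac{\rho-\sigma}{2N}\frac{d^2}{dz^2}\right)P(z).
\end{equation}
Its squared norm on the polynomials of degree less than $n$ is therefore
\[
K_n^\sigma(z)=\sum_{k<n}|H_k^\sigma(z)|^2/h_k.
\]
We note that $h_N=h_{N-1}$ is comparable to $\sqrt Ne^{-N}$.

For each $n$, consider the probability measure
\[
\PP_n=\frac1{\mathcal Z_n}\prod_{i<j\leq n}|\lambda_i-\lambda_j|^2\prod_{j\leq n}d\nu(\lambda_j),\qquad\mathcal Z_n=n!\prod_{k<n}h_k,
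\]
with expectation $\E_n$. The eigenvalues of $Z_\rho^N$, in random order, have law $\PP_N$ \cite{AV,AGZ}. Directly from the definition,
\begin{equation}\label{normMean}
\E_n\Big\|\prod_{j\leq n}(\,\cdot-\lambda_j)\Big\|^2=\frac{\mathcal Z_{n+1}}{\mathcal Z_n}=(n+1)h_n.
\end{equation}
The eigenvalues form a determinantal process, whose kernel $\mathcal K$ is the orthogonal projection onto the polynomials of degree less than $N$. Put $d\Pi(u,u')=|\mathcal K(u,u')|^2d\nu(u)\,d\nu(u')$. Then the numbers of eigenvalues in disjoint sets $D$ and $D'$ have covariance $-\Pi(D\times D')$, and
\begin{equation}\label{varFormula}
\Var\sum_jg(\lambda_j)=\frac12\iint|g(u)-g(u')|^2\,d\Pi(u,u').
\end{equation}

\begin{lemma}\label{hermite.lem}
The following estimates hold.
\begin{enumerate}
\item If $|\sigma|\leq1$, then $h_NK_{N+1}^\sigma(z)\leq CN^2e^{2NU_\sigma(z)}$ for all $z\in\C$.
\item For every disk $D$ of radius $s$, we have $\int_DK_N^\rho\,d\nu\leq CN^{5/2}s$.
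\item If $|\sigma|<1$, then $h_NK_N^\sigma(z)\geq ce^{2NU_\sigma(z)}$ for $|z|\leq M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take any $w\in\C$ and $R\geq1$, and put $m=\bar w/R^2$ and $u=w+\sigma m$. Since $|\sigma|\leq R^2$,
\begin{align*}
2\re(u\zeta-\sigma\zeta^2/2)&=2\re(w\zeta)+\re(\sigma m^2)-\re(\sigma(\zeta-m)^2)\\
&\leq2\re(w\zeta)+\re(\sigma m^2)+R^2|\zeta-m|^2\\
&=\re(\sigma m^2)+|w|^2/R^2+R^2|\zeta|^2.
\end{align*}
Cauchy's estimate for (\ref{genFn}) on the circle $|\zeta|=R^{-1}\sqrt{k/N}$ then gives
\[
|H_k^\sigma(u)|^2/h_k\leq k!\,k^{-k}e^kR^{2k}\exp\{N(|w|^2/R^2+\re(\sigma m^2))\},
\]
which also holds for $k=0$. Summing over $k$, we obtain
\[
K_{N+1}^\sigma(u)\leq CN^{3/2}R^{2N}\exp\{N(|w|^2/R^2+\re(\sigma m^2))\}.
\]
With $R=R(w)$, this is Point 1, by (\ref{Uformula}) and the surjectivity of $T_\sigma$. With $R=1$ and $\sigma=\rho$, it shows that $K_N^\rho\,d\nu$ has density at most $CN^{5/2}$, with respect to area if $\rho<1$ and length if $\rho=1$. Since this measure has total mass $N$, Point 2 follows.

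For Point 3, we use the Plancherel--Rotach formula away from the zeros \cite[Theorem 2.2]{DKMVZ}. After rescaling, it gives
\begin{equation}\label{PR}
\log\left|H_k^\sigma\left(\sqrt{\tfrac kN}\left(\omega+\tfrac\sigma\omega\right)\right)\right|=\frac k2\left(\log\frac kN+2\log|\omega|+\re\frac{\sigma}{\omega^2}\right)+O(1)
\end{equation}
for large $k$, uniformly for $\omega$ in compact subsets of $\{|\omega|^2>|\sigma|\}$. Write $z=T_\sigma(w)$, and put $s=\min(1,|w|)$ and $k=\min(N-1,\lfloor Ns^2\rfloor)$. If $k$ is less than a large constant $k_0$, then $N(2U_\sigma(z)+1)=O(1)$ and it suffices to use $K_N^\sigma\geq1$. Otherwise, $z=s(\omega_0+\sigma/\omega_0)$ with $\omega_0=w/s$ and $1\leq|\omega_0|\leq C$. Since $k=Ns^2+O(1)$, we can evaluate $H_k^\sigma(z)$ by (\ref{PR}) with $\omega=\omega_0+O(1/k)$. By Stirling's formula,
\[
\log\frac{|H_k^\sigma(z)|^2}{h_k}\geq Ns^2\left(2\log|\omega_0|+1+\re\frac\sigma{\omega_0^2}\right)-\frac12\log N-C.
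\]
As $m(w)=s/\omega_0$, the first term on the right equals $N(2U_\sigma(z)+1)$.
\end{proof}

\subsection{A small-ball inequality}

The next result applies to every linear functional, however much cancellation it involves.

\begin{proposition}\label{smallBall.prop}
Let $L$ be a linear functional on polynomials, and let $\|L\|>0$ be its norm on the polynomials of degree less than $N$ in $L^2(\nu)$. Then for all $\eta>0$,
\[
\PP\left(|L(p)|\leq\eta\sqrt{h_N}\,\|L\|\right)\leq CN^2\eta^{1/2}.
\]
\end{proposition}

\begin{proof}
Choose $P$ of degree less than $N$ with $\|P\|=1$ and $|L(P)|=\|L\|$. Put $p_j(u)=p(u)/(u-\lambda_j)$. The eigenvalues are almost surely distinct, so $P=\sum_jP(\lambda_j)p_j/p_j(\lambda_j)$ and
\begin{equation}\label{lagrange}
\|L\|\leq\sum_j\frac{|P(\lambda_j)|\,|L(p_j)|}{|p_j(\lambda_j)|}.
\end{equation}
Let $t=\eta\sqrt{h_N}\|L\|$. The polynomial $Q=p_N$ depends only on $\lambda_1,\ldots,\lambda_{N-1}$, and $L(p)=L(uQ)-\lambda_NL(Q)$. When $L(Q)\neq0$, the event $|L(p)|\leq t$ therefore says that $\lambda_N$ lies in a disk $D_Q$ of radius $t/|L(Q)|$.

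We multiply (\ref{lagrange}) by the indicator of this event and take expectations. Using symmetry and the identity $d\PP_N=(Nh_N)^{-1}|Q(\lambda_N)|^2d\nu(\lambda_N)\,d\PP_{N-1}$, we get
\[
\|L\|\,\PP(|L(p)|\leq t)\leq\frac1{h_N}\E_{N-1}\left\{|L(Q)|\int_{D_Q}|P||Q|\,d\nu\right\},
\]
where the case $L(Q)=0$ contributes nothing. Since $|P|^2\leq K_N^\rho$, the Cauchy--Schwarz inequality and Point 2 of Lemma \ref{hermite.lem} bound the integral by $CN^{5/4}\|Q\|(t/|L(Q)|)^{1/2}$. Now, $|L(Q)|\leq\|L\|\|Q\|$, and $\E_{N-1}\|Q\|^{3/2}\leq(Nh_N)^{3/4}$ by (\ref{normMean}). The right-hand side is thus at most
\[
Ch_N^{-1}N^{5/4}(t\|L\|)^{1/2}(Nh_N)^{3/4}=CN^2\eta^{1/2}\|L\|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{local.thm}}

For the moment, we allow $|\sigma|\leq1$. Put
\[
b(z)=\tfrac12\log(h_NK_N^\sigma(z)),\qquad\Lambda=\|p\|/\sqrt{h_N},
\]
so that $\E\Lambda^2=N+1$. Proposition \ref{smallBall.prop}, applied to (\ref{Lz}), gives
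\[
\PP(\log|q(z)|-b(z)\leq-t)\leq CN^2e^{-t/2}.
\]
Meanwhile, the recurrence in (\ref{genFn}) gives $K_{N+1}^\sigma(z)\leq CK_N^\sigma(z)$ for $|z|\leq M$, so that $|q(z)|\leq C\Lambda e^{b(z)}$. Together, these bounds show that
\begin{equation}\label{bMoment}
\E\exp\left(\tfrac14\big|\log|q(z)|-b(z)\big|\right)\leq N^C.
\end{equation}

If $|\sigma|<1$, then $b=NU_\sigma+O(\log N)$ by Lemma \ref{hermite.lem}, which proves (\ref{expMoment}). We pass to (\ref{localLaw}) as in Sodin's proof of Offord's estimate \cite{Sodin}. The difference in (\ref{localLaw}) equals
\[
X=\frac1{2\pi}\int\Delta f\,(\log|q|-NU_\sigma)\,dA.
\]
Jensen's inequality for the probability measure $|\Delta f|\,dA/\|\Delta f\|_{L^1}$ gives the bound $\E\exp(|X|/\|\Delta f\|_{L^1})\leq N^C$, and Markov's inequality completes the proof.\qed

\medskip

We record a consequence of (\ref{bMoment}) with $\sigma=\rho$. By Jensen's inequality, $\E\log|p|=b+O(\log N)$, and so
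\begin{equation}\label{pMoment}
\E\exp\left(\tfrac14\big|(\log|p(u)|)^\circ\big|\right)\leq N^C
\end{equation}
uniformly for $u$ in bounded sets. Hence, for $g\in C_c^2$ supported in a fixed bounded set,
\begin{equation}\label{rigidity}
\Var\sum_jg(\lambda_j)\leq C\|\Delta g\|_{L^1}^2\log^2N.
\end{equation}

\section{Transport of the fluctuations}

Theorem \ref{transport.thm} is trivial if $\sigma=\rho$. In this section, we assume that $|\sigma|<1$ and $\delta:=\rho-\sigma\neq0$.

\subsection{The choice of contour}

If $|\xi|=1$ and $\re(\xi^2/\delta)>0$, then for any $u_0\in\C$,
\begin{equation}\label{contour}
q(z)=\pm\xi\sqrt{\frac N{2\pi\delta}}\int_\R p(u_0+\xi v)\exp\left\{-\frac{N(u_0+\xi v-z)^2}{2\delta}\right\}dv.
\end{equation}
This is the Gaussian convolution formula with a shifted contour, and it is also used in \cite{HJK,HV}. We now show that a single direction $\xi$ concentrates the integral at $u_0=\Phi(z)$, for all $z$.

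\begin{lemma}\label{concave.lem}
There exist $\kappa>0$ and a unit complex number $\xi$ with $\re(\xi^2/\delta)>0$ such that, for all $w\in\C$ and $v\in\R$, the point $u_0=T_\rho(w)$ satisfies
\[
U_\rho(u_0+\xi v)-U_\rho(u_0)-v\re(\xi m(w))-\frac{v^2}2\re\frac{\xi^2}\delta\leq-\kappa v^2.
\]
\end{lemma}

\begin{proof}
Suppose first that $\rho<1$. By (\ref{Uformula}), $U_\rho$ is $C^1$, and its derivative in the direction $\xi$ at $T_\rho(w)$ is $\re(\xi m(w))$. Its second derivative in that direction is
\[
\frac{1-\rho\re\xi^2}{1-\rho^2}\quad(|w|<1),\qquad\re\frac{\xi^2}{\rho-w^2}\quad(|w|>1).
\]
The map $\zeta\mapsto1/(\rho-\zeta)$ sends $\{|\zeta|\geq1\}\cup\{\infty\}$ onto the closed disk $\mathcal D$ with center $-\rho/(1-\rho^2)$ and radius $1/(1-\rho^2)$. The first expression above is positive and equals $\max_{d\in\mathcal D}\re(\xi^2d)$, so it also bounds the second. Since $|\sigma|<1$, the point $1/\delta$ lies outside $\mathcal D$. We may therefore choose $\xi$ so that $\re(\xi^2/\delta)$ exceeds this maximum by some amount $2\kappa>0$. A line meets the boundary of the ellipse at most twice, so integrating twice in $v$ gives the result.

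If $\rho=1$, we take $\xi=1$. The restriction of $U_1$ to any horizontal line is $C^1$, with derivative $\re m(w)$ at $T_1(w)$. Its second derivative is $1/2$ on $(-2,2)$ and is $\re(1/(1-w^2))<1/2$ off $[-2,2]$. Since $\re(1/(1-\sigma))>1/2$, we conclude as before.
\end{proof}

\subsection{Localization}\label{localize.sec}

Let $B$, $r$, and $\varepsilon$ be as in Theorem \ref{transport.thm}, and put
\[
\alpha=\varepsilon/4,\qquad\ell=N^{-1/2+2\alpha},\qquad X(z)=\big(\log|q(z)|-\log|p(\Phi(z))|\big)^\circ.
\]
Let $D_z$ be the open disk with center $\Phi(z)$ and radius $\ell$. We also fix a smooth function $\chi:\C\to[0,1]$ with $\chi(u)=1$ for $|u|\leq1/2$ and $\chi(u)=0$ for $|u|\geq1$. By (\ref{expMoment}) and (\ref{pMoment}),
\begin{equation}\label{XMoment}
\E\exp(|X(z)|/8)\leq N^C,\qquad z\in B.
\end{equation}

\begin{proposition}\label{localize.prop}
There are random variables $Y(z)$, $z\in B$, such that $Y(z)$ is a function of the eigenvalues in $D_z$, $|Y(z)|\leq\log^2N$, and
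\[
\int_B\E|X(z)-Y(z)|^2\,dA(z)\leq Cr^2N^{-2\alpha}\log^6N.
\]
\end{proposition}

\begin{proof}
Fix $z=T_\sigma(w)\in B$ and put $u_0=\Phi(z)$, so that $u_0-z=\delta m(w)$.

\textbf{Step 1: Rescaling.} With $\xi$ as in Lemma \ref{concave.lem}, define
\begin{align*}
J(v)&=\sqrt N\,p(u_0+\xi v)\exp\left\{-N\left(U_\rho(u_0)+\xi m(w)v+\frac{\xi^2v^2}{2\delta}\right)\right\},\\
F(\zeta)&=\int_\R J(v)e^{\sqrt N\zeta v}\,dv.
\end{align*}
By (\ref{contour}), the entire function $F(\zeta)$ is a nowhere vanishing function times $q(z+\delta\zeta/(\xi\sqrt N))$. Using also (\ref{Uformula}), we find that
\begin{equation}\label{Fzero}
|F(0)|=\sqrt{2\pi|\delta|}\,|q(z)|e^{-NU_\sigma(z)}.
\end{equation}
Point 1 of Lemma \ref{hermite.lem} gives $|p|\leq CN\Lambda e^{NU_\rho}$ on all of $\C$. Thus, when $\Lambda\leq N^2$, Lemma \ref{concave.lem} yields
\begin{equation}\label{Jbound}
|J(v)|\leq CN^{7/2}e^{-\kappa Nv^2},\qquad\sup_{|\zeta|\leq1}|F(\zeta)|\leq CN^3.
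\end{equation}

\textbf{Step 2: Replacing the distant eigenvalues by their mean effect.} For $|u-u_0|\leq\ell/4$, put
\[
\theta_u(\lambda)=\left(1-\chi\left(\frac{\lambda-u_0}\ell\right)\right)\log\left(1+\frac{u-u_0}{u_0-\lambda}\right),
\]
using the principal branch, and
\[
\Gamma(u)=\exp\Big\{-\Big(\sum_j\theta_u(\lambda_j)\Big)^\circ\Big\}.
\]
Then $\Gamma$ is holomorphic, $\Gamma(u_0)=1$, and
\[
\frac{p(u)\Gamma(u)}{p(u_0)}=e^{\E\sum_j\theta_u(\lambda_j)}\prod_{\lambda_j\in D_z}\frac{u-\lambda_j}{u_0-\lambda_j}\,e^{-\theta_u(\lambda_j)},
\]
because the factors with $\lambda_j\notin D_z$ equal 1. Let $v_N=N^{-1/2}\log N$ and
\[
\tilde F=\int_{|v|\leq v_N}J(v)\Gamma(u_0+\xi v)\,dv.
\]
Then $\tilde F/p(u_0)$ is a function of the eigenvalues in $D_z$. By (\ref{Fzero}), the variable $X(z)+\log|\tilde F/F(0)|$ differs from $\log|\tilde F/p(u_0)|$ by a deterministic constant. We define $Y(z)$ to be this variable, truncated to the interval $[-\log^2N,\log^2N]$. (On the null event $p(u_0)=0$, we put $Y(z)=0$.)

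As a function of $\lambda$, $\theta_u$ is smooth, is holomorphic off the closure of $D_z$, vanishes at infinity, and satisfies $|\Delta\theta_u|\leq C\ell^{-2}$. It is therefore the log potential of $\Delta\theta_u/(2\pi)$, and
\begin{equation}\label{XiBound}
\Big|\Big(\sum_j\theta_u(\lambda_j)\Big)^\circ\Big|\leq C\,\Xi,\qquad\Xi:=\frac1{\pi\ell^2}\int_{D_z}\big|(\log|p|)^\circ\big|\,dA.
\end{equation}

\textbf{Step 3: The good event.} Let $\mathcal G_z$ be the event that
\begin{equation}\label{good}
\Lambda\leq N^2,\qquad|F(0)|\geq N^{-C_0},\qquad\Xi\leq\log^2N,\qquad|X(z)|\leq\log^2N-1,
\end{equation}
and that $q$ has no root within distance $N^{-1/2-\alpha}$ of $z$. For a suitable constant $C_0>0$, each condition in (\ref{good}) fails with probability $O(1/N)$. This follows, in order, from (\ref{normMean}), from (\ref{expMoment}) and (\ref{Fzero}), from (\ref{pMoment}) and Jensen's inequality, and from (\ref{XMoment}).

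Each root of $q$ excludes a set of $z$'s of area $\pi N^{-1-2\alpha}$. By Theorem \ref{local.thm}, the expected number of roots in the disk concentric with $B$ and of radius $2r$ is at most $C(Nr^2+\log N)\leq CNr^2$. Hence
\begin{equation}\label{badSet}
\int_B\PP(\mathcal G_z^c)\,dA(z)\leq Cr^2N^{-2\alpha}.
\end{equation}

\textbf{Step 4: Comparison on the good event.} We claim that on $\mathcal G_z$,
\begin{equation}\label{compare}
|\tilde F/F(0)-1|\leq CN^{-\alpha}\log^3N.
\end{equation}
Let $\ell'=\ell/\log^2N$. By (\ref{XiBound}) and the Schwarz lemma applied to $\log\Gamma$, we have $|\Gamma(u)|\leq C$ for $|u-u_0|\leq\ell'$. Thus, $\Gamma(u_0+\xi v)=\sum_k\gamma_kv^k$, with $\gamma_0=1$ and $|\gamma_k|\leq C(\ell')^{-k}$.

Fix an integer $n$ with $n\alpha\geq C_0+4$. Since $v_N/\ell'\leq N^{-\alpha}$, it follows from (\ref{Jbound}) that the terms with $k\geq n$ contribute $O(N^{-C_0-1})$ to $\tilde F$. In the remaining terms, we may extend the integral to $\R$ with an error of at most $N^Ce^{-c\log^2N}$. As $\int v^kJ(v)\,dv=N^{-k/2}F^{(k)}(0)$, we obtain
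\begin{equation}\label{diffOp}
\tilde F=F(0)+\sum_{k=1}^{n-1}\gamma_kN^{-k/2}F^{(k)}(0)+O(N^{-C_0-1}).
\end{equation}

It remains to compare the derivatives of $F$ to $F(0)$ itself. Since $|\delta|<2$, the function $F$ has no zeros in $|\zeta|\leq N^{-\alpha}/2$. On this disk, $\log(F/F(0))$ has a holomorphic branch vanishing at 0, whose real part is at most $C\log N$ by (\ref{Jbound}) and (\ref{good}). By the Borel--Carath\'eodory inequality, $|F(\zeta)|\leq C|F(0)|$ for $|\zeta|\leq N^{-\alpha}/(4\log N)$. Cauchy's estimate now gives
\[
|F^{(k)}(0)|\leq C(N^\alpha\log N)^k|F(0)|,\qquad k<n.
\]
Since $|\gamma_k|N^{-k/2}\leq C(N^{-2\alpha}\log^2N)^k$, (\ref{compare}) follows from (\ref{diffOp}).

On $\mathcal G_z$, the truncation in the definition of $Y(z)$ is therefore inactive, and $|X(z)-Y(z)|\leq CN^{-\alpha}\log^3N$. Consequently,
\[
\E|X(z)-Y(z)|^2\leq CN^{-2\alpha}\log^6N+4\,\PP(\mathcal G_z^c)\log^4N+4\,\E\{X(z)^2\mathbf 1_{|X(z)|>\log^2N}\}.
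\]
The last term is $O(1/N)$ by (\ref{XMoment}). Integrating over $B$ and using (\ref{badSet}) gives the result.
\end{proof}

\subsection{Decoupling}\label{decouple.sec}

A determinantal process whose kernel is an orthogonal projection is \textbf{negatively associated}: increasing functions of the configurations in two disjoint sets have nonpositive covariance \cite{Lyons}. The next lemma is a case of the covariance inequality of Poinas, Delyon, and Lavancier \cite[Theorem 2.5]{PDL}. We include the short proof.

\begin{lemma}\label{NA.lem}
Let $Y$ and $Y'$ be functions of the eigenvalues in disjoint sets $D$ and $D'$, with $|Y|,|Y'|\leq b$. Then $|\Cov(Y,Y')|\leq4b^2\,\Pi(D\times D')$.
\end{lemma}

\begin{proof}
Let $n$ and $n'$ be the numbers of eigenvalues in $D$ and $D'$. The functions $2bn\pm Y$ and $2bn'\pm Y'$ do not decrease when a point is added. For $s=\pm1$, we thus have
\[
\Cov(2bn+Y,\,2bn'+sY')+\Cov(2bn-Y,\,2bn'-sY')\leq0.
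\]
This says that $s\Cov(Y,Y')\leq-4b^2\Cov(n,n')=4b^2\,\Pi(D\times D')$.
\end{proof}

\subsection{Proof of Theorem \ref{transport.thm}}

We first check that, for every $u\in\C$,
\begin{equation}\label{area}
\operatorname{Area}\{z'\in B:|\Phi(z')-u|\leq3\ell\}\leq C\ell r.
\end{equation}
If $\rho<1$, this holds because $\Phi$ is bi-Lipschitz and $\ell\leq r$. If $\rho=1$, the part of the set in $\mathcal E_\sigma$ lies in a strip of width $C\ell$. A point $z'=T_\sigma(w)$ of the remaining part satisfies $|w^2-uw+1|\leq C\ell$, so $w$ is within $C\sqrt\ell$ of one of two points. That part therefore has area at most $C\ell$, and by hypothesis it is empty unless $r\geq1$.

Fix $z\in B$ and let $O_z=\{u:|u-\Phi(z)|\geq2\ell\}$. We apply (\ref{varFormula}) and (\ref{rigidity}) to $g(\lambda)=\chi((\lambda-\Phi(z))/(2\ell))$, which equals 1 on $D_z$ and 0 on $O_z$, and obtain
\[
\Pi(D_z\times O_z)\leq C\log^2N.
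\]
If $|\Phi(z')-\Phi(z)|>3\ell$, then $D_{z'}\subset O_z$ and Lemma \ref{NA.lem} applies to $Y(z)$ and $Y(z')$. By (\ref{area}), a given point of $O_z$ belongs to $D_{z'}$ for a set of $z'$ of area at most $C\ell r$. For the other values of $z'$, we use (\ref{area}) and the bound $|Y|\leq\log^2N$. By Fubini's theorem,
\[
\int_B|\Cov(Y(z),Y(z'))|\,dA(z')\leq C\ell r\,(1+\Pi(D_z\times O_z))\log^4N\leq C\ell r\log^6N.
\]
Since $\ell/r\leq N^{-2\alpha}$, it follows that
\[
\Var\int_B\varphi Y\,dA\leq Cr^4\|\varphi\|_\infty^2N^{-2\alpha}\log^6N.
\]
By Proposition \ref{localize.prop} and the Cauchy--Schwarz inequality, $\E|\int_B\varphi(X-Y)\,dA|^2$ obeys the same bound. As $2\alpha=\varepsilon/2$, the theorem is proved.\qed

\section{The central limit theorem}\label{clt.sec}

\subsection{Known results for the eigenvalues}

By the \textbf{bulk}, we mean the interior of $\mathcal E_\rho$ if $\rho<1$ and the interval $(-2,2)$ if $\rho=1$. We use the following published results, in which $g$ is smooth and compactly supported.

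\begin{itemize}
\item[(A)] The variable $(\sum_jg(\lambda_j))^\circ$ has a centered Gaussian limit. If $\rho<1$, the variance is $\frac1{4\pi}\int|\nabla g^{\mathrm{ext}}|^2dA$, where $g^{\mathrm{ext}}$ equals $g$ on $\mathcal E_\rho$ and is its bounded harmonic extension outside \cite{RV,AHM2}. If $\rho=1$, the variance is $\frac14\sum_{k\geq1}ka_k^2$, where $g(2\cos\theta)=\sum_{k\geq0}a_k\cos k\theta$ \cite{Johansson}.

\item[(B)] If $u_*$ is in the bulk and $0<a<1/2$, then $(\sum_jg(N^a(\lambda_j-u_*)))^\circ$ has a centered Gaussian limit, with variance
\[
\mathsf v(g)=\frac1{4\pi}\int|\nabla g|^2dA\qquad\text{or}\qquad\mathsf v(g)=\frac1{4\pi^2}\iint\left(\frac{g(x)-g(y)}{x-y}\right)^2dx\,dy,
\]
according as $\rho<1$ \cite{LS,BBNY} or $\rho=1$ \cite{HK}.

\item[(C)] For $u$ and $u'$ in a compact subset of the bulk, the density of $\Pi$ is at most $CN^2e^{-c\sqrt N|u-u'|}$ if $\rho<1$ \cite{AHM1}. If $\rho=1$, it is at most $C|u-u'|^{-2}$, by the Christoffel--Darboux formula and the bulk asymptotics of the Hermite functions \cite{DKMVZ}.
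\end{itemize}

Some of these references use a deterministic centering other than the mean. This makes no difference, since the variances are bounded, by (\ref{lipVar}) and (\ref{mesoVar}) below.

Applying (\ref{varFormula}) to $\operatorname{Trace}(Z_\rho^N)$, which has variance 1, we find that $\iint|u-u'|^2d\Pi=2$. Hence
\begin{equation}\label{lipVar}
\Var\sum_jg(\lambda_j)\leq\operatorname{Lip}(g)^2
\end{equation}
for every Lipschitz function $g$.

\subsection{Proof of Point 1 of Theorem \ref{clt.thm}}

By Theorem \ref{transport.thm} with $\varepsilon=1/2$, it suffices to consider the statistic $\sum_jf^\sharp(\lambda_j)$ in (\ref{fSharp}). After the change of variables $z=T_\sigma(w)$, the claim reduces to the following restatement of (A).

\begin{lemma}
Let $\psi$ be bounded and compactly supported, and put $g(\lambda)=\int\psi(w)\log|T_\rho(w)-\lambda|\,dA(w)$. Then $(\sum_jg(\lambda_j))^\circ$ converges in law to a centered Gaussian with variance $\iint\psi(w)\psi(w')\,\mathcal C_\rho(w,w')\,dA(w)\,dA(w')$.
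\end{lemma}

\begin{proof}
We first show that $\Var\sum_jg(\lambda_j)\leq C\|\psi\|_{L^3}^2$ for $\psi$ supported in a fixed disk. If $\rho<1$, H\"older's inequality gives $\operatorname{Lip}(g)\leq C\|\psi\|_{L^3}$, and we use (\ref{lipVar}).

If $\rho=1$, the Gaussian Poincar\'e inequality and the uniform boundedness of the mean GUE density give $\Var\sum_jg(\lambda_j)\leq C\|g'\|_{L^2(\R)}^2$. The region $|w|<1$ contributes to $g'$ a multiple of the Hilbert transform of $x\mapsto\int\psi(x/2+iy)\mathbf 1_{|x/2+iy|<1}\,dy$, and this has $L^2$ norm at most $C\|\psi\|_{L^3}$. By Minkowski's inequality, the contribution of $|w|>1$ has $L^2$ norm at most
\[
\sqrt\pi\int_{|w|>1}|\psi(w)|\,|\im T_1(w)|^{-1/2}dA(w)\leq C\|\psi\|_{L^3}.
\]
Here we used that $|\im T_1(w)|^{-3/4}=((1-|w|^{-2})|\im w|)^{-3/4}$ is integrable over bounded subsets of $\{|w|>1\}$.

The proposed variance is also continuous in the $L^3$ norm, since $\mathcal C_\rho$ has only logarithmic singularities. We may therefore assume that $\psi$ is smooth and supported away from the unit circle. Then $g$ is smooth on the support of $\nu$, with gradient $O(1/|\lambda|)$. By (\ref{lipVar}), we may cut it off at a large radius and apply (A). It remains to compute the variance.

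Suppose $\rho<1$. Let $\eta$ be the push-forward of $\psi\,dA$ by $T_\rho$, and put
\[
\tilde g(T_\rho(w))=-2\int\mathcal C_\rho(w,w')\psi(w')\,dA(w').
\]
The map $T_\rho$ is conformal on $\{|w|>1\}$, and $G$ is the Green's function of that region. Thus, $\tilde g-g$ is constant on $\mathcal E_\rho$, while $\tilde g$ is harmonic outside $\mathcal E_\rho$ and vanishes at infinity. So $\tilde g-g^{\mathrm{ext}}$ is constant. The measure $\Delta\tilde g/(2\pi)$ is obtained from $\eta$ by sweeping its exterior part onto $\partial\mathcal E_\rho$ and subtracting a multiple of the harmonic measure from infinity. Neither operation changes the integral of $\tilde g$. Hence $\frac1{4\pi}\int|\nabla\tilde g|^2dA=-\frac12\int\tilde g\,d\eta$, as required.

Suppose $\rho=1$. Write $T_1(w)=\omega+1/\omega$ with $|\omega|=R(w)$. Then
\[
\log|T_1(w)-2\cos\theta|=\log|\omega|-\sum_{k\geq1}\frac2k\re(\omega^{-k})\cos k\theta.
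\]
The variance in (A) is thus the integral of $\psi(w)\psi(w')$ against
\[
\sum_{k\geq1}\frac{\re(\omega^{-k})\re(\omega'^{-k})}k=-\frac12\log\left|1-\frac1{\omega\omega'}\right|-\frac12\log\left|1-\frac1{\omega\overline{\omega'}}\right|.
\]
This equals (\ref{Cdef}), because $T_1(w)-T_1(w')=(\omega-\omega')(1-1/(\omega\omega'))$ and $G(w,w')=\log|(1-\omega\overline{\omega'})/(\omega-\omega')|$.
\end{proof}

\subsection{Proof of Point 2 of Theorem \ref{clt.thm}}

On $\mathcal E_\sigma$, we have
\[
\Phi(z)=\gamma\,(z+\beta\bar z),\qquad\gamma=\frac{1-\rho\bar\sigma}{1-|\sigma|^2}\neq0.
\]
We first show that the limit is Gaussian, with variance
\begin{equation}\label{Wbeta}
W_\beta(f)=-\frac1{8\pi^2}\iint\Delta f(z)\,\Delta f(z')\log\big|z-z'+\beta(\overline{z-z'})\big|\,dA(z)\,dA(z').
\end{equation}
For $a=0$, this follows from Point 1, since $\int\Delta f\,dA=0$.

For $a>0$, let $\eta$ be the push-forward of $\Delta f\,dA/(2\pi)$ by $z\mapsto\gamma(z+\beta\bar z)$, and let $g$ be its log potential. Put $u_*=\Phi(z_*)$, a point of the bulk. By Theorem \ref{transport.thm} with $\varepsilon=1/2-a$, it suffices to consider $\sum_jg(N^a(\lambda_j-u_*))$. The function $g$ is smooth on the support of $\nu$. Since $\eta$ has total mass zero, $g(u)=O(|u|^{-1})$ and $\nabla g(u)=O(|u|^{-2})$.

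We need to control the tail of $g$. If $t$ is any bounded $C^1$ function with $\nabla t(u)=O(|u|^{-2})$, we claim that
\begin{equation}\label{mesoVar}
\limsup_{N\to\infty}\Var\sum_jt(N^a(\lambda_j-u_*))\leq C\big(\|t\|_\infty^2+\mathsf v(t)\big).
\end{equation}
To see this, fix a small $d>0$ and split the integral in (\ref{varFormula}), recalling that $\iint|u-u'|^2d\Pi=2$. The pairs with $|u-u'|\geq d$ contribute at most $4\|t\|_\infty^2/d^2$. The pairs with $|u-u'|<d$ and $|u-u_*|>2d$ contribute $O(N^{-2a})$, by the gradient bound. The remaining pairs lie in a compact subset of the bulk. They contribute at most $C\mathsf v(t)$, by (C) and the scale invariance of $\mathsf v$. (If $\rho<1$, we use here that $\|t(\cdot+h)-t\|_{L^2}\leq|h|\,\|\nabla t\|_{L^2}$.)

For $t(u)=g(u)(1-\chi(u/s))$, the right-hand side of (\ref{mesoVar}) is $O(s^{-2})$. Applying (B) to $g-t$ and letting $s\to\infty$, we obtain a Gaussian limit with variance $\mathsf v(g)$. In both cases of (B), Plancherel's theorem gives
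\[
\mathsf v(g)=-\frac12\iint\log|u-u'|\,d\eta(u)\,d\eta(u')=W_\beta(f).
\]

Finally, we show that $W_\beta=V_\beta$. If $\beta=e^{2i\theta}$, then $|z+\beta\bar z|=2|\re(e^{-i\theta}z)|$. The push-forward of $\Delta f\,dA$ by $z\mapsto\re(e^{-i\theta}z)$ has Fourier transform $-t^2\hat f(te^{i\theta})$, and $-\log|x|$ has Fourier transform $\pi/|t|$ away from $t=0$. This gives (\ref{Vboundary}). If $|\beta|<1$, the Poisson formula gives, for $z\neq0$,
\[
\log|z+\beta\bar z|=\frac1\pi\int_0^\pi\log|z+e^{2i\theta}\bar z|\,\frac{1-|\beta|^2}{|e^{2i\theta}-\beta|^2}\,d\theta.
\]
Thus, $W_\beta(f)$ is the Poisson integral of (\ref{Vboundary}), which is (\ref{Vinside}) in polar coordinates.\qed

\subsection{Proof of Corollary \ref{singular.cor}}

The two values of $\rho$ give two different values $\beta$ and $\beta'$. Let $f$ be the derivative of a radial smooth bump in the direction $e^{i\phi}$. Then (\ref{Vboundary}) is proportional to $\cos^2(\theta-\phi)$, so that
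\[
V_\beta(f)=c\,(1+\re(e^{-2i\phi}\beta))
\]
on the closed disk, with $c>0$. Choose $\phi$ so that $V:=V_\beta(f)$ is less than $V':=V_{\beta'}(f)$.

Take $n$ interior points $y_1,\ldots,y_n$ of $\mathcal E_\sigma$ that have distinct images under both $z+\beta\bar z$ and $z+\beta'\bar z$. For small fixed $s>0$, let $\mathbf X\in\R^n$ have entries $\sum_jf((z_j-y_i)/s)$. By Theorem \ref{clt.thm} and linearity, $\mathbf X^\circ$ has a Gaussian limit in each model. By (\ref{Wbeta}) and $\int\Delta f\,dA=0$, the two covariance matrices tend to $VI$ and $V'I$ as $s\to0$.

Consider the event that $\mathbf X$ lies in the ball of radius $\sqrt{n(V+V')/2}$ around its mean in the first model. We let $N\to\infty$, then $s\to0$, then $n\to\infty$. In the first model, the probability tends to 1 by the law of large numbers. In the second, convergence to a nondegenerate Gaussian is uniform over balls, and a Gaussian measure gives the most mass to the ball centered at its mean (Anderson's inequality). The probability therefore tends to 0.\qed

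\end{document}
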